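\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newenvironment{ex}[1]{\par\medskip\noindent\textbf{Example #1}\ }{\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Pass}{\mathrm{Pass}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\sd}{\,\triangle\,}

\title{Which Pre-tests Preserve Coverage?\\ A Converse for Connected Acceptance Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Chaisemartin and D'Haultf\oe{}uille show that in a correctly specified model, passing any number of pre-tests with symmetric convex acceptance regions cannot make the usual confidence regions under-cover. We prove that no other test has this property, among those whose acceptance region is the closure of a connected open set containing zero. If such a region is symmetric but not convex, then applying the test to enough suitably correlated Gaussian statistics imitates, to any accuracy, every reporting rule that is an even function of the estimation error. If it lacks either symmetry or convexity, the infimum of conditional coverage over the number of tests and their covariance is zero. For continuous, even and homogeneous statistics, a single non-convex pre-test can already cause under-coverage. The results apply to Benjamini--Hochberg pre-tests and to the practice of tolerating a few significant coefficients in a balance table.
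\end{abstract}

\section{Introduction}

Applied researchers judge balance tables and pre-trend plots in several ways. Some run a joint $F$-test or a sup-$t$ test. Others check that nothing is significant after a Benjamini--Hochberg correction. Others count the significant coefficients, and proceed if there are only one or two. \citet{CD}, henceforth CD, prove that the first practice is harmless when the identifying assumption holds: given that the pre-tests are passed, the usual confidence interval (CI) has at least its nominal coverage. Their theorem allows any number of pre-tests and any correlation between the statistics involved. It requires each acceptance region to be convex and symmetric around zero, which excludes the other two practices.

\medskip
One may hope that this requirement only reflects the proof, which uses the Gaussian correlation inequality. All three rules reject when statistics are far from zero, so all three seem to discard samples with large estimation errors. One may at least hope that a nearly convex test enjoys nearly the same guarantee. We show that both hopes are unfounded.

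\medskip
Here is a simple instance. Let $Y\sim\N(0,1)$ be the standardized estimation error, so that the 95\% CI covers if $|Y|\le1.96$. The researcher inspects $J$ tables. Table $j$ contains the two $t$-statistics
$$(S_j+Y)/\sqrt2\quad\text{and}\quad(S_j-Y)/\sqrt2,$$
where $Y,S_1,\dots,S_J$ are independent standard normals. A table passes if at most one of its statistics is significant at the 5\% level. Given $Y=y$, it fails with probability $P(\,||S_j|-|y||>1.96\sqrt2\,)$. This probability is smallest at $|y|=1.96\sqrt2\approx2.77$. As $J$ grows, the law of $|Y|$ given that all tables pass concentrates at that value, and the conditional coverage rate (CC) of the CI tends to zero.

\subsubsection*{Results with several pre-tests}

Our main result is that any departure from convexity, however small, can be exploited in this way. Fix a test whose acceptance region $A$ is the closure of a connected open set containing zero, and suppose that $A$ is symmetric but not convex. Let $g$ be any even measurable function with values in $[0,1]$. We construct centered statistics $X_1,\dots,X_J$, jointly Gaussian with $Y$, such that
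$$P(X_1\in A,\dots,X_J\in A\mid Y)\approx g(Y)$$
to any desired accuracy. The estimation error $Y$ may have any dimension.

\medskip
In particular, these pre-tests can imitate a researcher who knows the true parameter and reports her worst estimates first. Among configurations where all pre-tests are passed with probability $\pi$, a confidence region of nominal level $1-\alpha$ has
\begin{equation}\label{eq:intro}
\inf \CC=\max(0,\,1-\alpha/\pi).
\end{equation}
No selection rule with reporting probability $\pi$ can do worse. We also treat asymmetric regions, and obtain a dichotomy. Over all numbers of tests and all covariance matrices, the infimum of CC is $1-\alpha$ if $A$ is symmetric and convex, and zero otherwise. If $A$ is also star-shaped, the infimum stays at zero when every $X_j$ must have identity covariance, so that each pre-test has exactly its nominal level.

\subsubsection*{Results with a single pre-test}

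Convexity is also necessary with one pre-test, if its statistic is continuous, even and homogeneous. Whenever that statistic is not convex, some covariance matrix gives $\CC<1-\alpha$. This holds for every $\alpha$, with a pre-test level as close as we like to any given value. Finally, if the number of $t$-statistics and the critical value may be chosen freely, the single test based on the smallest absolute $t$-statistic can imitate any even reporting rule, and it satisfies \eqref{eq:intro}.

\subsubsection*{Related literature and outline of the paper}

The sufficiency of symmetry and convexity is Theorem 1 in CD. It rests on \citet{royen}, and for scalar parameters the relevant inequality goes back to \citet{khatri} and \citet{sidak67}. \citet{roth} shows that under parallel trends, the usual pre-trend tests leave the estimator unbiased and reduce its variance. \citet{NT} extend Royen's inequality to convex sets with Gaussian barycenter at zero. Their result validates some asymmetric pre-tests when used once, and we show that this does not carry over to repeated use.

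\medskip
On the negative side, particular non-convex events have long been known to violate Gaussian product inequalities. \citet{sidak71} gives a counterexample involving events on which several absolute values are all large, and our opening example is of that kind. \citet{dobriban} shows that the Benjamini--Hochberg procedure can fail to control the false discovery rate of correlated two-sided Gaussian tests. That result concerns the error rate of the procedure itself, rather than subsequent inference. Work on model selection exhibits specific selection rules that ruin naive CIs \citep{LP,berk}. We are not aware of an earlier result showing that \emph{every} test in a broad class fails unless it is symmetric and convex, or describing the selection rules that a given test can generate.

\medskip
Two classical ideas enter the proofs. The first is that non-convexity of a connected open set can be detected at one boundary point \citep[see][Section 2.1]{hormander}. We prove the version we need. The second is the theorem of \citet{davies} on covering plane sets by lines, which \citet{falconer} extended to higher dimensions.

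\medskip
Section \ref{sec:several} treats several pre-tests and Section \ref{sec:single} a single one. Section \ref{sec:conclu} discusses the scope of the results. The appendix contains the proofs.

\section{Results with several pre-tests}\label{sec:several}

\subsection{Set-up and examples}

We work in the Gaussian limit of CD's model, under the null of valid specification. Fix $p,q\ge1$ and $\alpha\in(0,1)$. A \emph{design} is an integer $J\ge1$ together with a centered Gaussian vector $(Y,X_1,\dots,X_J)$ that has a positive definite covariance matrix, with $Y\sim\N(0,I_p)$ and $X_j\in\R^q$. Here $Y$ is the standardized estimation error and $X_j$ is the input of the $j$-th pre-test. The usual confidence region covers if $\|Y\|\le r_\alpha$, where $P(\|Y\|\le r_\alpha)=1-\alpha$. For an acceptance region $A\subset\R^q$, let
$$\Pass:=\{X_1\in A,\dots,X_J\in A\},\qquad \CC:=P(\|Y\|\le r_\alpha\mid\Pass).$$

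Every design is the exact law, at every sample size, of the normalized sample means of some i.i.d.\ Gaussian data. Such data satisfy Assumption 1.1 in CD. Our counterexamples therefore involve no misspecification and no approximation error. Using the same $A$ for all $j$ only strengthens the negative results, since they then apply to any collection of tests that includes $A$.

\begin{hyp}\label{hyp:conn}
$A$ is the closure of a connected open subset of $\R^q$ that contains $0$.
\end{hyp}

We say that $A$ is \emph{symmetric} if $A=-A$, and \emph{star-shaped} if $tA\subset A$ for all $t\in[0,1]$. The regions allowed by Assumption 1.2 in CD are exactly the symmetric convex ones that satisfy Assumption \ref{hyp:conn}. Many tests satisfy the following stronger condition.

\begin{hyp}\label{hyp:hom}
$A=\{x:T(x)\le c\}$, where $c>0$, $T:\R^q\to[0,\infty)$ is continuous, and $T(\lambda x)=|\lambda|T(x)$ for all $\lambda\in\R$.
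\end{hyp}

Under Assumption \ref{hyp:hom}, $A$ is symmetric and star-shaped. It is the closure of $\{T<c\}$, so Assumption \ref{hyp:conn} holds. It is convex if and only if $T$ is convex. Below, $|x|_{(1)}\ge\dots\ge|x|_{(q)}$ denote the ordered absolute coordinates of $x$, and $\Phi$ and $\phi$ denote the standard normal distribution function and density.

\begin{ex}{counting rule: set-up.}
A table of $q$ $t$-statistics passes if at most $k$ of them exceed $c$ in absolute value. Assumption \ref{hyp:hom} holds with $T(x)=|x|_{(k+1)}$. For $k=0$ this is the sup-$t$ test, which is convex. For $1\le k\le q-1$ it is not convex. Indeed, $T$ vanishes at the indicator vectors of $\{1,\dots,k\}$ and $\{2,\dots,k+1\}$, but not at their midpoint.
\end{ex}

\begin{ex}{Benjamini--Hochberg: set-up.}
A table passes if the procedure of \citet{BH} at level $\gamma\in(0,1)$ makes no discovery. This is the test of \citet{simes}. With $c_i:=\Phi^{-1}(1-i\gamma/(2q))$, Assumption \ref{hyp:hom} holds with $T(x)=\max_i|x|_{(i)}/c_i$ and $c=1$. For $q\ge2$ the region is not convex: $(c_1,c_2,0,\dots,0)$ and $(c_2,c_1,0,\dots,0)$ pass, but their midpoint does not.
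\end{ex}

\begin{ex}{centered one-sided tests: set-up.}
Let $q=2$ and let $A$ be an equilateral triangle centered at $0$, which corresponds to three one-sided $t$-tests. This region satisfies Assumption \ref{hyp:conn}. It is convex but not symmetric.
\end{ex}

\subsection{Main results}

\subsubsection{Non-convex pre-tests imitate every even reporting rule}

If $A$ is symmetric, $y\mapsto P(\Pass\mid Y=y)$ is even. Without convexity, nothing more can be said about this function.

\begin{thm}\label{thm:univ}
Suppose that Assumption \ref{hyp:conn} holds and that $A$ is symmetric but not convex. For every even Borel function $g:\R^p\to[0,1]$ and every $\eta>0$, there is a design such that
$$E\big|P(\Pass\mid Y)-g(Y)\big|<\eta.$$
\end{thm}

The proof has three steps. First, we apply the test many times to a point $x$ plus independent noise. The noise is small and almost parallel to a vector $e$. If the number of repetitions is tuned to the variance of the noise, the perturbed points trace out the segment $[x-e,x+e]$. The pre-tests then essentially check whether this whole segment lies in the interior of $A$.

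\medskip
Second, non-convexity gives a centered parallelogram that lies in the interior of $A$, except for the midpoints of two opposite sides. Take a segment whose endpoints lie on these two sides, and slide it along them by an amount proportional to a linear combination $\theta'Y$. It leaves the interior of $A$ at two opposite values of $\theta'Y$ only. We can choose these values by tilting the segment. The pre-tests can thus reject on a set $\{a\le|\theta'Y|\le b\}$ and accept elsewhere. Third, Davies' theorem implies that finite unions of such sets approximate every symmetric set.

\medskip
For any event $\Pass$ of probability $\pi$, we have $P(\|Y\|>r_\alpha,\Pass)\le\alpha$, and so $\CC\ge\max(0,1-\alpha/\pi)$. By Theorem \ref{thm:univ}, this trivial bound is sharp for each non-convex test.

\begin{cor}\label{cor:worst}
Under the conditions of Theorem \ref{thm:univ}, for every $\pi\in(0,1)$, the infimum of $\CC$ over designs with $P(\Pass)=\pi$ equals $\max(0,1-\alpha/\pi)$.
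\end{cor}

For a 95\% CI, this worst case is 94.7\% when $\pi=0.95$, 90\% when $\pi=0.5$, and 50\% when $\pi=0.1$. With a symmetric convex test, CC is at least 95\% for every $\pi$.

\subsubsection{Necessary and sufficient condition for conservative inference}

We now drop the symmetry requirement.

\begin{thm}\label{thm:dich}
Suppose that Assumption \ref{hyp:conn} holds. The infimum of $\CC$ over all designs is $1-\alpha$ if $A$ is symmetric and convex, and $0$ otherwise.
\end{thm}

The first case is CD's result. The second shows that within Assumption \ref{hyp:conn}, their theorem extends to no other acceptance region, even if $1-\alpha$ is replaced by an arbitrarily small positive number. Since $\alpha$ is arbitrary, no fixed widening of the confidence region restores a guarantee either.

\subsubsection{Standardized pre-tests}

In the designs behind Theorem \ref{thm:univ}, each $X_j$ has a small and nearly singular covariance matrix. Each pre-test therefore rarely rejects, as under a multiplicity correction. One might suspect that standardizing the $X_j$ would remove the problem. It does not.

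\begin{thm}\label{thm:stand}
Suppose that Assumption \ref{hyp:conn} holds, that $A$ is star-shaped, and that $A$ is not both symmetric and convex. Let $\Sigma_0$ be any positive definite $q\times q$ matrix. The infimum of $\CC$ over designs with $\Var(X_j)=\Sigma_0$ for all $j$ is $0$.
\end{thm}

The idea is that passing many pre-tests, each weakly correlated with a latent variable, shrinks the variance of that variable. Some of the pre-tests can thus create the small covariance matrices that the others need. In contrast with Corollary \ref{cor:worst}, we have no control over $P(\Pass)$ here.

\begin{ex}{counting rule: application of Theorem \ref{thm:stand}.}
Suppose that each table contains twenty independent standard normal statistics, and that the tables may be correlated with each other and with $Y$. If a table passes only when none of its statistics is significant at the 5\% level, then $\CC\ge1-\alpha$ for any number of tables. If one significant statistic per table is tolerated, CC can be arbitrarily close to zero. The same contrast holds between the Bonferroni and Benjamini--Hochberg corrections.
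\end{ex}

\begin{ex}{centered one-sided tests: application of Theorem \ref{thm:stand}.}
If $J=1$ and $\Var(X_1)=I_2$, the convex event $\{X_1\in A\}$ has Gaussian barycenter zero. Theorem 1.1 in \citet{NT} states that two such convex events are nonnegatively correlated, so $\CC\ge1-\alpha$. With sufficiently many of these tests, each still centered, CC can be arbitrarily close to zero.
\end{ex}

For star-shaped $A$, the number of statistics must diverge for CC to approach zero. To see this, write the design as a linear function of $Z\sim\N(0,I_{p+Jq})$ whose first $p$ coordinates are $Y$. Then $P(\Pass\mid\|Z\|=r)$ is non-increasing in $r$, so $\CC\ge P(\|Z\|\le r_\alpha\mid\Pass)\ge P(\|Z\|\le r_\alpha)$.

\section{Results with a single pre-test}\label{sec:single}

\subsection{Convexity remains necessary}

With $J=1$, symmetry is not necessary: CD show that one scalar one-sided pre-test leaves two-sided inference conservative. Among the symmetric tests of Assumption \ref{hyp:hom}, however, convexity is necessary.

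\begin{thm}\label{thm:single}
Suppose that Assumption \ref{hyp:hom} holds and that $T$ is not convex. For every $\pi\in(0,1)$ and $\eta>0$, there is a design with $J=1$, $|P(\Pass)-\pi|<\eta$ and $\CC<1-\alpha$.
\end{thm}

The proof concentrates $X_1$ near a line that crosses the boundary of $A$ at a point where that boundary bends the wrong way. Moving sideways by a small multiple of $Y$ then makes the pre-test easier to pass. No smoothness of $T$ is needed.

\medskip
In Theorem \ref{thm:single}, the coordinates of $X_1$ need not have unit variance. For the counting rule we can impose this, and keep the conventional critical value.

\begin{prop}\label{prop:count}
Consider the counting rule with $1\le k\le q-1$ and $2\Phi(-c)<1/2$. There is a design with $J=1$ in which all coordinates of $X_1$ have unit variance and $\CC<1-\alpha$.
\end{prop}

\subsection{One pre-test can imitate every even reporting rule}

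The last two results give the sign of the distortion but not its size. If $q$ and $c$ may vary, a single counting rule, the one with $k=q-1$, is as harmful as any selection rule can be.

\begin{thm}\label{thm:min}
For every even Borel function $g:\R^p\to[0,1]$ and every $\eta>0$, there exist $q\ge1$, $c>0$ and a design with $J=1$ and unit variances such that, for $A=\{x\in\R^q:\min_i|x_i|\le c\}$,
$$E\big|P(\Pass\mid Y)-g(Y)\big|<\eta.$$
For every $\pi\in(0,1)$, the infimum of $\CC$ over such $q$, $c$ and designs with $P(\Pass)=\pi$ equals $\max(0,1-\alpha/\pi)$.
\end{thm}

In this construction $q$ is large and $c$ is small. The acceptance region is a union of thin slabs, and Davies' theorem lets us arrange them into almost any symmetric cone.

\section{Concluding remarks}\label{sec:conclu}

CD's guarantee holds for any number of pre-tests and any dependence between them. Among the acceptance regions of Assumption \ref{hyp:conn}, the symmetric convex ones are exactly those for which such a guarantee is possible. A researcher who wants it can use $F$-tests, sup-$t$ tests or Bonferroni corrections. To tolerate a few marginally significant coefficients, she can replace their count by the convex statistic $\sum_i\max(|x_i|-c,0)$. She can also residualize the estimator on the pre-test statistics, as \citet{SV} propose, which makes the two asymptotically independent.

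\medskip
Our results are worst-case statements, and the extreme designs use very many statistics. They do not show that distortions are large in typical applications. When all pre-tests are passed with probability 95\%, a 95\% CI cannot lose more than 0.27 percentage points of coverage. We leave two questions open. The first is the worst-case coverage after a single counting rule with $c=1.96$. The second is whether some disconnected acceptance regions preserve coverage in all designs.

\appendix

\section{Proofs}

\subsection{Notation and auxiliary lemmas}

Let $A$ satisfy Assumption \ref{hyp:conn}. Let $U$ be its interior and $F:=\R^q\setminus U$. The set $U$ lies between a connected set and its closure, so it is connected, and its closure is $A$. The set $F$ is the closure of the open set $\R^q\setminus A$. We write $[-e,e]:=\{\lambda e:|\lambda|\le1\}$. Define the part of $U$ visible from the origin, and its gauge:
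$$V:=\{x:tx\in U\text{ for all }t\in[0,1]\},\qquad G(x):=\inf\{\lambda>0:x/\lambda\in V\}.$$
The set $V$ is open, is star-shaped and contains $0$. Hence $G$ is finite and positively homogeneous, and $\{G<\lambda\}=\lambda V$ for $\lambda>0$. In particular, $G$ is upper semicontinuous. If $G(x)=1$, then $tx\in U$ for all $t\in[0,1)$ while $x\notin V$. Therefore,
\begin{equation}\label{eq:exit}
G(x)=1\ \Longrightarrow\ x\in F.
\end{equation}

\begin{lem}\label{lem:geom}
\begin{enumerate}
\item If $V$ is convex, then $V=U$.
\item If $V$ is symmetric and not convex, there exist $u,v\in\R^q$ and $\kappa>0$ such that $u\in F$, $-u\in F$, and
\begin{equation}\label{eq:parab}
\lambda u+sv\in U\quad\text{whenever }|s|\le1\text{ and }|\lambda|<1+\kappa s^2.
\end{equation}
\item If $V$ is not symmetric, there exist $u\in F$ and $\delta\in(0,1)$ such that $\lambda u\in U$ for all $\lambda\in[-1-\delta,1)$.
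\end{enumerate}
\end{lem}

\noindent\emph{Proof.} 1. Let $x\in U$ belong to the closure of $V$. As $V$ is convex, is open and contains $0$, we have $tx\in V$ for $t\in[0,1)$. So $x\in V$. Thus $V$ is open and closed in the connected set $U$.

\medskip
2. Take $a,b\in V$ such that the segment joining them leaves $V$, and let $f(t):=G(a+t(b-a))$ for $t\in[0,1]$. Then $f(0)<1$, $f(1)<1$, and $f(t)\ge1$ for some $t$. Choose $\kappa_0>0$ with $f(1)+\kappa_0<1$. By upper semicontinuity, $f(t)+\kappa_0t^2$ has a maximizer $t_0$. The maximum is at least one, so $t_0\in(0,1)$ and $f_0:=f(t_0)>0$. For $|s|\le\delta_0:=\min(t_0,1-t_0)$,
$$f(t_0+s)\le f_0-2\kappa_0t_0s-\kappa_0s^2.$$
Let $u:=(a+t_0(b-a))/f_0$, $d:=(b-a)/f_0$, $\beta:=2\kappa_0t_0/f_0$ and $\kappa_1:=\kappa_0/f_0$. Then $G(\pm u)=1$, so $\pm u\in F$ by \eqref{eq:exit}. Also, $G(u+sd)\le1-\beta s-\kappa_1s^2$ for $|s|\le\delta_0$.

Let $v_0:=d+\beta u$, and take $\delta>0$ with $\delta\le\delta_0/4$, $\beta\delta\le1/4$ and $\kappa_1\delta^2\le3$. For $\lambda\in[1/2,2]$ and $|s|\le\delta$, the number $\bar\lambda:=\lambda+\beta s$ lies in $[1/4,3]$, and
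$$G(\lambda u+sv_0)=\bar\lambda\,G\big(u+(s/\bar\lambda)d\big)\le\bar\lambda-\beta s-\kappa_1s^2/\bar\lambda\le\lambda-\kappa_1s^2/3.$$
So $\lambda u+sv_0\in V$ if $|s|\le\delta$ and $1/2\le\lambda<1+\kappa_1s^2/3$. By symmetry of $V$, the same holds with $\lambda$ replaced by $-\lambda$. The compact segment $[-u/2,u/2]$ lies in the open set $V$. After reducing $\delta$, we thus also have $\lambda u+sv_0\in V$ for $|\lambda|\le1/2$ and $|s|\le\delta$. Take $v:=\delta v_0$ and $\kappa:=\kappa_1\delta^2/3$.

\medskip
3. There is an $x$ with $G(x)\ge1>G(-x)$. Then $u:=x/G(x)$ satisfies $G(u)=1>G(-u)$. Use \eqref{eq:exit}, and choose $\delta$ with $(1+\delta)G(-u)<1$. \hfill$\square$

\begin{lem}\label{lem:needle}
Suppose that $F\ne\emptyset$. Let $e\in\R^q$, and let $K$ be a compact set with $K+[-e,e]\subset U$. There exist a positive definite matrix $\Omega$ and an open set $O\supset F+[-e,e]$ such that, with $W_n\sim\N(0,\Omega/n)$ and $J_n:=\lceil \exp(n/2)\rceil$,
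$$\lim_{n\to\infty}P(x+W_n\in A)^{J_n}=\begin{cases}1&\text{if }x\in K,\\0&\text{if }x\in O.\end{cases}$$
\end{lem}

\noindent\emph{Proof.} Let $\Omega:=ee'+\delta^2I_q$ and $Q(z):=z'\Omega^{-1}z$. At a unit vector $\theta$, the support function of the ellipsoid $\{Q\le1\}$ is $((\theta'e)^2+\delta^2)^{1/2}\le|\theta'e|+\delta$. The ellipsoid is thus within distance $\delta$ of $[-e,e]$. Fix $\delta>0$ so small that $K+\{Q\le1\}\subset U$. Let $O:=F+\{Q<1\}$. This set is open, and it contains $F+[-e,e]$ because $Q(e)=\|e\|^2/(\|e\|^2+\delta^2)<1$. Let $\rho_n(x):=P(x+W_n\notin A)$.

If $x\in K$, then $D:=\min_{f\in F}Q(f-x)>1$, since $F$ is closed. So $\rho_n(x)\le P(\chi^2_q\ge nD)$, and $J_n\rho_n(x)\to0$.

If $x\in O$, the open set $x+\{Q<1\}$ meets $F$, so it meets the open set $\R^q\setminus A$. Hence $\R^q\setminus A$ contains a ball on which $Q(\cdot-x)\le\ell$, for some $\ell<1$. On that ball, the density of $x+W_n$ is at least a positive constant times $\exp(-n\ell/2)$. So $J_n\rho_n(x)\to\infty$. \hfill$\square$

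\medskip
A \emph{slab} is a set $\{x:a\le\theta'x\le b\}$ with $\|\theta\|=1$ and $a\le b$ real. We use the following theorem of \citet{davies}: \emph{every measurable subset of the plane with finite Lebesgue measure is contained in a union of straight lines that has the same measure.} We only need it for rectangles. The next lemma is an approximate form of its extension to hyperplanes \citep{falconer}, which we deduce from the planar statement.

\begin{lem}\label{lem:slabs}
Let $\mu$ be an absolutely continuous probability measure on $\R^d$. For every Borel set $B$ and every $\eta>0$, there is a finite union of slabs $S$ with $\mu(B\sd S)<\eta$.
\end{lem}

\noindent\emph{Proof.} Let $\mathcal S$ be the class of Borel sets for which the claim holds. It is closed under finite unions and under limits in $\mu$-measure.

We first show that the intersection of two slabs is in $\mathcal S$. This is clear if their normals $\theta_1,\theta_2$ are parallel. Otherwise, the map $x\mapsto(\theta_1'x,\theta_2'x)$ sends $\mu$ to an absolutely continuous measure $\nu$ on $\R^2$, and the intersection is the preimage of a compact rectangle $R$. By Davies' theorem, $R$ is contained in a union of lines $L$ with $\nu(L\setminus R)=0$. Choose an open set $O\supset L$ with $\nu(O\setminus R)<\eta/2$, and a closed disc $D$ with $\nu(D^c)<\eta/2$. By compactness of $D$, each of the lines is the axis of a closed strip of positive width whose intersection with $D$ lies in $O$. By compactness of $R$, finitely many of these strips cover $R$. Their union lies in $O\cup D^c$, so it differs from $R$ by a set of $\nu$-measure less than $\eta$. The preimages of strips are slabs, which proves the claim.

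Now let $B\in\mathcal S$ and let $S_0$ be a slab. If $\bigcup_iS_i$ approximates $B$, then $\bigcup_i(S_i\cap S_0)\in\mathcal S$ approximates $B\cap S_0$. So $B\cap S_0\in\mathcal S$. By induction, $\mathcal S$ contains all boxes. Finite unions of boxes approximate every Borel set. \hfill$\square$

\medskip
Call a Borel set $B\subset\R^p$ \emph{reachable} if for every $\eta>0$ there is a design of the form
\begin{equation}\label{eq:form}
X_j=M_jY+W_j,\qquad W_j\sim\N(0,\Omega_j),\qquad Y,W_1,\dots,W_J\text{ independent},
\end{equation}
with each $\Omega_j$ positive definite, $\Var(X_j)\le\eta I_q$ for all $j$, and $P(\Pass\sd\{Y\in B\})<\eta$. Reachable sets are closed under limits in Gaussian measure. They are also closed under finite intersections, because designs of the form \eqref{eq:form} can be concatenated using independent noises.

\begin{lem}\label{lem:reach}
If $V$ is symmetric and not convex, every symmetric Borel subset of $\R^p$ is reachable. If $V$ is not symmetric, every half-space is reachable.
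\end{lem}

\noindent\emph{Proof.} \emph{Step 1: complements of symmetric bands.} Suppose that $V$ is symmetric and not convex, and take $u,v$ from Point 2 of Lemma \ref{lem:geom}. We show that $\{y:|\theta'y|\notin[a,b]\}$ is reachable when $\|\theta\|=1$ and $0\le a\le b$. Fix $h>0$ and $L>b+h$. Let $\eps:=1/(2L)$, $x(t):=\eps tv$, and
$$\mathcal T:=\{t\in[-L,L]:|t|\notin(a-h,b+h)\}.$$
For $m\in[a,b]$, let $e_m:=u+\eps mv$. Then
$$x(t)+[-e_m,e_m]=\{\lambda u+\eps(t+\lambda m)v:|\lambda|\le1\}.$$
Let $t\in\mathcal T$. The coefficient of $v$ is at most one in absolute value. When $\lambda=\pm1$ it is non-zero, because $|t|\ne m$. By \eqref{eq:parab}, the whole segment lies in $U$. So Lemma \ref{lem:needle} applies with $K=x(\mathcal T)$ and $e=e_m$, and gives a matrix $\Omega_m$ and an open set $O_m$. The set $O_m$ contains $x(m)=-u+e_m$ and $x(-m)=u-e_m$. By compactness, finitely many sets $O_{m_1},\dots,O_{m_r}$ cover $\{x(t):|t|\in[a,b]\}$.

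For each $i\le r$, use $J_n$ pre-tests with inputs $x(\theta'Y)$ plus independent $\N(0,\Omega_{m_i}/n)$ noises. As $n\to\infty$, $P(\Pass\mid Y)$ tends to $0$ if $|\theta'Y|\in[a,b]$, and to $1$ if $\theta'Y\in\mathcal T$. Moreover, $\Var(X_j)\to\eps^2vv'$ uniformly in $j$. Both $\eps$ and the probability of the remaining values of $\theta'Y$ can be made arbitrarily small by the choice of $h$ and $L$. Dominated convergence proves the claim.

\medskip
\emph{Step 2: symmetric sets.} Let $B$ be symmetric. By Lemma \ref{lem:slabs}, $B^c$ is approximated in Gaussian measure by a finite union of slabs $S$. The set $S\cup(-S)$ approximates $B^c$ with at most twice the error. Its complement is a finite intersection of sets treated in Step 1. So $B$ is reachable.

\medskip
\emph{Step 3: half-spaces.} Suppose that $V$ is not symmetric, and take $u,\delta$ from Point 3 of Lemma \ref{lem:geom}. Consider $\{y:\theta'y<m\}$ with $\|\theta\|=1$. Fix $h>0$ and $L>|m|+h$. Let $\eps:=\delta/(2L)$, $x(t):=\eps tu$ and $e:=(1-\eps m)u$. Then
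$$x(t)+[-e,e]=\{\lambda u:-1+\eps(t+m)\le\lambda\le1+\eps(t-m)\}.$$
This segment lies in $U$ for $t\in[-L,m-h]$. For $t\in[m,L]$ it contains $u$, so that $x(t)\in F+[-e,e]$. Apply Lemma \ref{lem:needle} with $K=x([-L,m-h])$, and conclude as in Step 1. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:univ}}

As $A$ is symmetric, so is $V$. If $V$ were convex, $A$ would be its closure by Point 1 of Lemma \ref{lem:geom}, and $A$ would be convex. So $V$ is not convex. Let $Y_0\sim\N(0,1)$ be independent of $Y$, and let
\begin{equation}\label{eq:Bg}
B_g:=\{(y,y_0)\in\R^{p+1}:2\Phi(|y_0|)-1\le g(y)\}.
\end{equation}
This set is symmetric, and $P((Y,Y_0)\in B_g\mid Y)=g(Y)$. Lemma \ref{lem:reach}, applied in dimension $p+1$, gives $X_1,\dots,X_J$ with $P(\Pass\sd\{(Y,Y_0)\in B_g\})<\eta$. The vector $(Y,X_1,\dots,X_J)$ is a design, and conditioning on $Y$ gives the result.

\subsection{Proof of Corollary \ref{cor:worst}}

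The lower bound was shown in the text. For small $\eta$, choose $t$ with $P(\|Y\|>t)=\pi+2\eta$, and apply Theorem \ref{thm:univ} to $g(y)=\ind{\|y\|>t}$. The resulting design has $\pi<P(\Pass)<\pi+3\eta$ and
$$P(\|Y\|\le r_\alpha,\Pass)\le\max(0,\pi+2\eta-\alpha)+\eta.$$
Its CC is thus at most $\max(0,1-\alpha/\pi)+3\eta/\pi$.

It remains to lower $P(\Pass)$ to $\pi$. With $Z\sim\N(0,I_q)$, the function $\sigma\mapsto P(\sigma Z\in A)$ is continuous on $(0,\infty)$, is less than one, and tends to one as $\sigma\to0$. Its positive integer powers therefore take every value in $(0,1)$. So we can append pre-tests, independent of everything else, that make $P(\Pass)$ equal to $\pi$. They leave CC unchanged.

\subsection{Proof of Theorem \ref{thm:dich}}

\citet{royen} shows that $\mu(K\cap L)\ge\mu(K)\mu(L)$ for every centered Gaussian measure $\mu$ and all closed symmetric convex sets $K,L$. As in CD, this gives $\CC\ge1-\alpha$ when $A$ is symmetric and convex. Equality holds if $Y$ is independent of the $X_j$.

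If $A$ is not both symmetric and convex, then neither is $V$, by Point 1 of Lemma \ref{lem:geom}. By Lemma \ref{lem:reach}, at least one of the sets $\{y:|y_1|>r_\alpha\}$ and $\{y:y_1>r_\alpha\}$ is reachable. Both have probability at least $\Phi(-r_\alpha)$, and both are disjoint from $\{\|y\|\le r_\alpha\}$. For every small $\eta$, we thus obtain a design of the form \eqref{eq:form} with
\begin{equation}\label{eq:bad}
\Var(X_j)\le\eta I_q\ \text{ for all }j,\qquad \CC\le\frac{\eta}{\Phi(-r_\alpha)-\eta}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:stand}}

Replacing $A$ by $\Sigma_0^{-1/2}A$, we may assume that $\Sigma_0=I_q$. Let $Z\sim\N(0,I_q)$.

\paragraph{Step 1: auxiliary pre-tests.} The function $r\mapsto P(Z\in A\mid\|Z\|=r)$ is non-increasing, as $A$ is star-shaped. It equals one near $0$. It is less than one for large $r$, because $A$ is closed and $A\ne\R^q$. Hence $E[\|Z\|^2\mid Z\in A]<q$, and some unit vector $e$ satisfies
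$$b:=1-\Var(e'Z\mid Z\in A)>0.$$
For $s\in\R$ and $t\in[0,1/2]$, let $H(s,t)$ be the probability of $A$ under $\N(se,I_q-tee')$, and let
$$\Psi(s,t):=H(s,t)H(-s,t)/H(0,0)^2.$$
The number $H(s,t)$ is the integral of the bounded function $x\mapsto P(Z\in A\mid e'Z=x)$ against the $\N(s,1-t)$ density. So $\Psi$ is smooth, and $|\partial\Psi/\partial t|$ is bounded by a constant $C$. From $H(s,0)/H(0,0)=E[\exp(se'Z-s^2/2)\mid Z\in A]$, we get, for some constant $b_0$,
\begin{equation}\label{eq:Psi}
\Psi(s,t)=1-bs^2+b_0t+o(s^2+t)\quad\text{as }(s,t)\to0.
\end{equation}

Let $\xi\sim\N(0,1)$ and $0<\rho^2\le1/2$. A \emph{pair attached to $\xi$} consists of two pre-tests with inputs $\rho\xi e+N^+$ and $-\rho\xi e+N^-$, where $N^+$ and $N^-$ are new independent $\N(0,I_q-\rho^2ee')$ vectors. Both inputs have covariance $I_q$. Given $\xi$, both pre-tests pass with probability $H(0,0)^2\Psi(\rho\xi,\rho^2)$.

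\paragraph{Step 2: the case where $\Psi(s_0,0)>1$ for some $s_0$.} Fix $\rho>0$ so small that
$$\sup_{|y|\le r_\alpha}\Psi(\rho y,\rho^2)<\Psi(s_0,\rho^2).$$
Attach $n$ pairs to $Y_1$, the first coordinate of $Y$. Then
$$\CC\le\frac{\sup_{|y|\le r_\alpha}\Psi(\rho y,\rho^2)^n}{E[\Psi(\rho Y_1,\rho^2)^n]}.$$
Restricting the expectation to a small neighborhood of $s_0/\rho$ shows that this ratio tends to zero.

\paragraph{Step 3: the case where $\Psi(s,0)\le1$ for all $s$.} Fix $\lambda>0$, and attach $n$ pairs to $\xi$ with $\rho^2=\lambda/n$. We have $\Psi(\rho\xi,\rho^2)^n\le(1+C\lambda/n)^n\le\exp(C\lambda)$. By \eqref{eq:Psi}, $\Psi(\rho\xi,\rho^2)^n\to\exp(\lambda b_0-\lambda b\xi^2)$. By dominated convergence, the law of $\xi$ given that these pairs pass converges in total variation to $\N(0,1/(1+2\lambda b))$. A suitable $\lambda$ gives any variance in $(0,1)$.

Take a design of the form \eqref{eq:form} satisfying \eqref{eq:bad}, with $\eta<\Phi(-r_\alpha)$. Let $R_j:=(I_q-M_jM_j')^{1/2}$ and $\Gamma_j:=R_j^{-1}\Omega_jR_j^{-1}$. As $M_jM_j'+\Omega_j<I_q$, the eigenvalues of $\Gamma_j$ lie in $(0,1)$. Define
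$$\widetilde X_j:=M_jY+R_jN_j,$$
where the $N_j\sim\N(0,I_q)$ are independent of each other and of $Y$. Then $\Var(\widetilde X_j)=I_q$. To each coordinate of $N_j$ in an orthonormal eigenbasis of $\Gamma_j$, attach $n$ pairs, with $\lambda$ chosen so that the limiting variance is the corresponding eigenvalue.

The vectors $Y$ and $\widetilde X_j$ and the inputs of the pairs form a design, since each input has its own non-degenerate noise. Given that all pairs pass, $Y$ and the coordinates of the $N_j$ remain independent, and the law of $N_j$ tends to $\N(0,\Gamma_j)$. The conditional law of $(Y,\widetilde X_1,\dots,\widetilde X_J)$ therefore converges in total variation to the law of $(Y,X_1,\dots,X_J)$. So the CC of the new design converges to that of the original one, which is arbitrarily small by \eqref{eq:bad}.

\subsection{Proof of Theorem \ref{thm:single}}

Here $U=V=\{T<c\}$, which is symmetric and not convex. Take $u,v,\kappa$ from Point 2 of Lemma \ref{lem:geom}, and note that $T(u)=c$. Let $S\sim\N(0,\sigma^2)$ be independent of $Y$, with $\sigma$ such that $P(|S|\le1)=\pi$. Define
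$$X^\eps:=Su+\eps Y_1v,\qquad h(s):=P(Su+sv\in A)-\pi.$$
The function $h$ is even and $|h|\le1$. By continuity of $T$, $h(s)\to0$ as $s\to0$, so $P(X^\eps\in A)\to\pi$ as $\eps\to0$. By \eqref{eq:parab}, there is a constant $\kappa_2>0$ such that
\begin{equation}\label{eq:h}
h(s)\ge P(1<|S|<1+\kappa s^2)\ge\kappa_2s^2\quad\text{for }|s|\le1.
\end{equation}

Let $m(y):=P(\|Y\|>r_\alpha\mid Y_1=y)$ and $w(y):=(m(y)-\alpha)\phi(y)$. Then
$$\Delta(\eps):=\Cov\big(\ind{X^\eps\in A},\ind{\|Y\|>r_\alpha}\big)=2\int_0^\infty h(\eps y)w(y)\,dy.$$
We show that $\Delta(\eps)>0$ for some arbitrarily small $\eps$. As $h$ may be irregular, we average over $\eps$.

On $[0,\infty)$, $m$ is non-decreasing, is less than $\alpha$ near $0$, and equals one for large $y$. Also, $\int_0^\infty w=0$ and $|w|\le\phi$. Hence $\omega(t):=\int_t^\infty w$ satisfies $0<\omega(t)\le\min(t,\Phi(-t))$ for all $t>0$. Let
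$$I(b):=\int_0^\infty h(bt)\,\omega(t)\,\frac{dt}{t}.$$
For $0<a<b$, the substitution $s=\eps y$ and Fubini's theorem give
$$\int_a^b\Delta(\eps)\frac{d\eps}{\eps}=2\int_0^\infty h(s)\big[\omega(s/b)-\omega(s/a)\big]\frac{ds}{s}=2\big[I(b)-I(a)\big].$$
By dominated convergence, $I(a)\to0$ as $a\to0$. By \eqref{eq:h},
$$I(b)\ge\kappa_2b^2\int_0^{1/b}t\,\omega(t)\,dt-\int_{1/b}^\infty\Phi(-t)\,\frac{dt}{t},$$
which is positive for all small $b$. For each such $b$, there is therefore an $\eps\in(0,b)$ with $\Delta(\eps)>0$. Fix one with $|P(X^\eps\in A)-\pi|<\eta$.

Finally, let $X_1:=X^\eps+\delta Z$, with $Z\sim\N(0,I_q)$ independent of $(Y,S)$. For $\delta>0$, $(Y,X_1)$ is a design. Homogeneity of $T$ and polar coordinates for $(S/\sigma,Y_1)$ give $P(T(X^\eps)=c)=0$. So $\ind{X_1\in A}\to\ind{X^\eps\in A}$ almost surely as $\delta\to0$, and both strict inequalities persist for small $\delta$. A positive covariance between passing and not covering means that $\CC<1-\alpha$.

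\subsection{Proof of Proposition \ref{prop:count}}

Let $\gamma:=2\Phi(-c)$. Let $S$ and $D$ be standard normals, with $Y,S,D$ independent, and let $\xi_\pm:=\sqrt{1-\rho^2}\,S\pm\rho Y_1$. Let the table consist of $k$ copies of $\xi_+$, one copy of $\xi_-$, and $q-k-1$ copies of $D$. Let $E_\pm:=\{|\xi_\pm|>c\}$. For $\rho|y|\le c$,
$$P(E_+\cap E_-\mid Y_1=y)=2\Phi\Big(-\frac{c+\rho|y|}{\sqrt{1-\rho^2}}\Big).$$
Given $Y_1=y$, the events $E_+\cap E_-$, $E_\pm$ and $E_+\cup E_-$ therefore have respective probabilities
$$\gamma-2\phi(c)\rho|y|,\qquad\gamma,\qquad\gamma+2\phi(c)\rho|y|,$$
up to errors $O(\rho^2(1+y^2))$ as $\rho\downarrow0$. These error bounds are uniform in $y$, since they hold trivially when $\rho|y|>c$.

If $|D|\le c$, the table fails exactly on $E_+\cap E_-$. If $|D|>c$, it fails on one of $E_+\cap E_-$, $E_+$, $E_+\cup E_-$ or the sure event, and which one depends only on $(q,k)$. So for some constant $a\ge1-2\gamma>0$,
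$$P(\Pass\mid Y)=\text{constant}+2a\phi(c)\rho|Y_1|+O\big(\rho^2(1+Y_1^2)\big).$$
We have $\Cov(|Y_1|,\ind{\|Y\|>r_\alpha})>0$, because the function $m$ of the previous proof is non-decreasing and non-constant on $[0,\infty)$. Hence $\CC<1-\alpha$ for small $\rho>0$. To obtain a positive definite covariance matrix, multiply each statistic by $\sqrt{1-\delta^2}$ and add independent $\N(0,\delta^2)$ noises. The strict inequality persists for small $\delta$.

\subsection{Proof of Theorem \ref{thm:min}}

In view of \eqref{eq:Bg}, for the first claim it suffices to approximate $\{Y\in B\}$ in probability, for a symmetric Borel set $B$ in any dimension $p$.

Let $N\sim\N(0,I_d)$ be independent of $Y$. Set $Z:=(Y,N)$ and $R:=\|N\|/\sqrt d$. As $d\to\infty$, $R\to1$ in probability. Also, $P(\{Y/r\in B\}\sd\{Y\in B\})\to0$ as $r\to1$, by continuity of dilations in $L^1$. For large $d$, the event $\{Y/R\in B\}$ thus approximates $\{Y\in B\}$.

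As $B$ is symmetric, this event is unchanged when $Z$ is multiplied by a non-zero scalar. Write $Z=(\bar Z,Z_0)$, where $Z_0$ is the last coordinate. Up to a null set, the event has the form $\{\bar Z/Z_0\in\bar B\}$ for a Borel set $\bar B$. The law of $\bar Z/Z_0$ is absolutely continuous. By Lemma \ref{lem:slabs}, the event is approximated by a finite union $\bigcup_i\{a_i\le\theta_i'\bar Z/Z_0\le b_i\}$. Up to a null set, this union equals
$$\Big\{\min_{\nu\in\mathcal K}|\nu'Z|=0\Big\},\qquad \mathcal K:=\bigcup_i\Big\{\frac{(\theta_i,-t)}{\sqrt{1+t^2}}:t\in[a_i,b_i]\Big\}.$$
The set $\mathcal K$ is a compact set of unit vectors. Let $\mathcal K_c\subset\mathcal K$ be a finite $c^2$-net. If $\min_{\mathcal K}|\nu'Z|=0$, then $\min_{\mathcal K_c}|\nu'Z|\le c^2\|Z\|\le c$ for small $c$. If $\min_{\mathcal K}|\nu'Z|>0$, then $\min_{\mathcal K_c}|\nu'Z|>c$ for small $c$. By dominated convergence, $\{\min_{\mathcal K_c}|\nu'Z|\le c\}$ approximates $\{Y\in B\}$ for small $c$.

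Let $X_1$ have coordinates $\sqrt{1-\delta^2}\,\nu'Z+\delta\zeta_\nu$, for $\nu\in\mathcal K_c$, where the $\zeta_\nu$ are new independent standard normals. Then $(Y,X_1)$ is a design with unit variances. For small $\delta>0$ it proves the first claim.

For the second claim, take $B=\{\|y\|>t\}$ with $P(Y\in B)=\pi$, and a design with $P(\Pass\sd\{Y\in B\})<\eta$. For this fixed design, the events $\Pass$ increase with $c$, and their probability moves continuously from $0$ to $1$. Adjusting $c$ so that $P(\Pass)=\pi$ changes $\Pass$ by an event of probability less than $\eta$. Then $\CC\le\max(0,1-\alpha/\pi)+2\eta/\pi$. The matching lower bound holds for every event of probability $\pi$.

\end{document}
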